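# The Optimal Number of Rounds in a Noisy Playoff with Known Win Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds are needed to select the best of $n$ players when games are noisy, each player plays at most once per round, and the best player's win probabilities are known. Adler, Gemmell, Harchol-Balter, Karp and Kenyon introduced three models for this problem and asked whether they have the same complexity. We determine all three complexities up to absolute constant factors, for all win probabilities in $(1/2,1)$ and all error bounds $\Delta\le 1/3$. The adversary and strong transitivity models have the same complexity up to a constant factor. The discriminating model can be easier by a factor of order $\lg\lg n$. For the first two models we also find the leading constant, as a sum of reciprocal channel capacities, whenever that sum dominates the cost of separating the top two players.

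## 1 Introduction

A playoff is meant to crown its best entrant, although any one game may go to the weaker side. Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK] asked how long such a competition must last. We work in their framework.

There are $n\ge2$ players. A hidden bijection, the *seeding*, assigns them the ranks $1,\dots,n$, and the one of rank $j$ is Player $j$. Player 1 beats Player $j$ with probability $p_{1j}$, independently of the past, where
$$1/2<p_{12}\le p_{13}\le\dots\le p_{1n}<1 .$$
A round consists of games between disjoint pairs. An algorithm may be adaptive and randomized. It knows the row $(p_{1j})$, and it must declare Player 1 champion with probability at least $1-\Delta$, where $0<\Delta\le1/3$. The other games are governed by one of three models.

**The Adversary Model.** An adaptive adversary decides every game in which Player 1 does not take part.

**The Strong Transitivity Model.** Games are independent and follow an unknown matrix $(p_{ij})$ with $p_{ij}+p_{ji}=1$. It satisfies $p_{ij}\ge1/2$ for $i<j$, and $p_{ik}\ge\max(p_{ij},p_{jk})$ for $i<j<k$.

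**The Discriminating Model.** The matrix is strongly transitive, and for all $i<j$ the ratio $p_{zi}/p_{zj}$ is nonincreasing in $z=1,\dots,n$. Here $p_{zz}=1/2$.

Let $T_{ADV}$, $T_{TRANS}$ and $T_{DISC}$ denote the least worst-case expected number of rounds in the three models. They are functions of $\Delta$, $n$ and $(p_{1j})$, and $T_{DISC}\le T_{TRANS}\le T_{ADV}$. The first open problem of [AGHKK] is to find their growth rates, or at least to decide whether the rates agree.

### 1.1 Main Results

Write $a_j=p_{1j}-1/2$, so that $a_1=0$. In general, the *advantage* of one player over another is his probability of winning minus $1/2$. For $0\le\gamma<1$ let
$$C(\gamma)=\tfrac12\big[(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\big]=\sum_{i\ge1}\frac{\gamma^{2i}}{2i(2i-1)} .$$
Then $C_j=C(2a_j)$ is the capacity, in nats, of a binary symmetric channel that is correct with probability $p_{1j}$. It satisfies $2a_j^2\le C_j\le 4a_j^2\ln2\le\ln 2$. Define
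$$S=\sum_{j=2}^n\frac{\ln\frac{j}{j-1}}{C_j},\qquad M=\max_{2\le j\le n}\frac{\ln j}{a_j^2},\qquad D=\ln\frac1{1-4a_2^2},\qquad R=\frac{\ln(1/\Delta)}{a_2^2}.$$
We always have $D\ge4a_2^2$, and $D=\Theta(a_2^2)$ when $a_2\le1/4$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**Theorem 1.** *For every $n\ge2$, every row as above and every $\Delta\le1/3$,*
$$T_{ADV},\ T_{TRANS}=\Theta\Big(S+\frac{\ln(1/\Delta)}{D}\Big),\qquad T_{DISC}=\Theta\Big(M+\frac{\ln(1/\Delta)}{D}\Big).$$

**Theorem 2.** *Under the same assumptions, both $T_{ADV}$ and $T_{TRANS}$ equal*
$$(1-\Delta)S\pm O\big(S^{5/6}R^{1/6}+R\big).$$
*In particular, both are $(1-\Delta+o(1))S$ whenever $R=o(S)$.*

The factor $1-\Delta$ appears because an algorithm may give up at the start with probability almost $\Delta$. If all $p_{1j}$ equal a fixed $p$, then $S=\lg n/(1-H(p))$, where $H$ is the binary entropy in bits.

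To compare with [AGHKK], let $n$ be a power of two, let $\epsilon_i$ be the average of $a_2,\dots,a_{2^i}$, and put $\Sigma=\sum_{i=1}^{\lg n}\epsilon_i^{-2}$. Since $a_{2^{i-1}+1}/2\le\epsilon_i\le a_{2^i}$, both $\Sigma$ and $S$ are $\Theta(\sum_i a_{2^i}^{-2})$. The main theorem of [AGHKK] is the first bound below.

| | Rounds in the adversary model |
|---|---|
| Upper bound of [AGHKK] | $O\big(\Sigma\,\lg\frac1\Delta+\epsilon_1^{-2}\lg\frac1\Delta\,\lg\lg\frac1\Delta\big)$ |
| Theorem 1, for $a_2\le1/4$ | $\Theta\big(\Sigma+\epsilon_1^{-2}\lg\frac1\Delta\big)$ |

Thus the costs of a large field and of high confidence add rather than multiply, and the new bound is optimal for every row.

Theorem 1 also shows that the three growth rates do not all agree. Take $\Delta=1/3$ and $a_j=\frac14\sqrt{\ln j/\ln n}$. Then $T_{DISC}=\Theta(\lg n)$, while $T_{TRANS}=\Theta(\lg n\lg\lg n)$. No larger separation is possible, because $S=O\big(M\sum_{j=2}^n 1/(j\ln j)\big)$.

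Sections 3 and 4 prove the lower bounds. Section 5 gives the algorithm for the adversary model, and Section 6 gives the algorithm for the discriminating model. Both algorithms have a fixed bound on their number of rounds. We make no attempt to minimize the number of games.

## 2 Previous Results

Feige, Raghavan, Peleg and Upfal [FRPU] select the best player in $O(\lg n)$ rounds when the advantage and $\Delta$ are constant. The closest work to ours is [AGHKK]. Its algorithm for the adversary model is a Swiss system run in stages, each of which reduces the field to its square root. Its lower bound uses Gaussian performances, and can fall short of $\Sigma$ by a factor of order $\lg\lg n$. For the discriminating model it meets that lower bound by counting losses against random opponents, after a preliminary phase of $O(\lg^2n\,\lg(1/\Delta))$ rounds.

We borrow the staged Swiss system and the counting of losses. Our Theorem 3 is essentially the lower bound of [AGHKK], with a complete proof and with the dependence on $\Delta$ made exact up to constants. The main new ingredients are the lower bound of Section 4, the weighting rule of Section 5.1, and the selection of opponents in Section 6.

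Our weights follow Kelly's proportional betting [Ke] and the multiplicative updates used in feedback coding and noisy search [Ho, BH]. Beygelzimer, Langford and Ravikumar [BLR] construct shallow tournaments that tolerate a bounded number of wrong outcomes. The ladder of Section 5.2 is a simple device of that kind, analyzed like the walks on trees in [FRPU].

Much later work counts comparisons rather than rounds. Examples are [FOPS] under transitivity assumptions, [STV] when only a Condorcet winner is assumed, and the sharp constants for the maximum [ZWGJW] and for sorting [GX]. The work on rounds in [BMW, CMM] lets an item take part in many comparisons at once. We know of no earlier resolution of the question in [AGHKK].

Afshani et al. [A+] show that, without noise, the best item can be found while it takes part in only $O(1)$ comparisons in expectation. Previously identified strong items serve as pivots. This suggests that counting Player 1's games alone is not enough for a lower bound. Our proofs use the fact that a strong player can meet only one opponent per round.

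## 3 A Lower Bound for $T_{DISC}$

A *run* consists of the algorithm's random choices, the pairings, the outcomes and the final declaration. The likelihood ratio between two laws of a run is the product of the likelihood ratios of its games.

**Theorem 3.** $T_{DISC}=\Omega\big(M+\ln(1/\Delta)/D\big)$.

*Proof.* We use two extensions of the given row.

*The Bradley–Terry matrix.* Let $\theta_j=\ln(p_{1j}/(1-p_{1j}))$, $\pi_j=e^{-\theta_j}$ and $p_{ij}=\pi_i/(\pi_i+\pi_j)$. This matrix is strongly transitive. It is discriminating because $p_{zi}/p_{zj}=(\pi_z+\pi_j)/(\pi_z+\pi_i)$.

Fix a seeding and $2\le k\le n$. Some player $x$ among Players $2,\dots,k$ is declared with probability at most $q=\Delta/(k-1)\le1/3$. Exchange the ranks of $x$ and Player 1. Now $x$ is declared with probability at least $2/3$. By data processing, the Kullback–Leibler divergence of the new law of the run from the old one is $\Omega(\ln(1/q))$.

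The exchange affects at most two games per round, and changes their log-odds by at most $2\theta_k$. Two Bernoulli laws whose log-odds differ by $d$ have divergence at most $\min(d^2/8,|d|)$. Put
$$D_k=-\ln(1-4a_k^2)=2\ln\cosh(\theta_k/2)=\Theta(\min(\theta_k^2,\theta_k)).$$
By the chain rule, the divergence is at most $O(D_k)$ times the expected number of rounds. Hence
$$T_{DISC}=\Omega\big(\ln((k-1)/\Delta)/D_k\big).\tag{1}$$

The case $k=2$ gives the term $\ln(1/\Delta)/D$. If $a_k\le1/4$, then (1) gives $\Omega(\ln k/a_k^2)$. For all other $k$ we have $\ln k/a_k^2\le16\ln n$. It therefore remains to prove that $T_{DISC}=\Omega(\ln n)$.

*The linear matrix.* A correct algorithm plays at least one round with probability at least $1/6$ under a uniform seeding, so we may assume that $n$ is large. Let $k=\lceil\sqrt n\rceil$. By (1) we may assume $a_k>1/4$. Take $p_{ij}=1/2+a_j-a_i$. This matrix is strongly transitive, and it is discriminating because $p_{zi}/p_{zj}=1-(a_j-a_i)/p_{zj}$.

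Let $t=\lfloor(\lg n)/10\rfloor$. Call a player *touched* if, within $t$ rounds, he is paired with one of Players $2,\dots,k$ or is declared champion. At most $kt+1$ players are touched in any run.

Choose the seeding uniformly, and independently choose $j$ uniformly from $\{k+1,\dots,n\}$. Let $x$ be Player 1 and $y$ be Player $j$. Given these choices, let $P$ be the law of the run. Let $Q$ be its law when $x$ and $y$ exchange ranks and every game of the rank-1 player is a fair coin toss.

Stop the run as soon as $x$ or $y$ is touched, before the game in question is played, and in any case after $t$ rounds and any declaration that follows them. Before this time, each outcome of a game of $x$ or $y$ has $Q$-probability at least $1/4$. All other games have the same law under $P$ and $Q$. So the likelihood ratio of the stopped run is at most $16^t$, and
$$P(x\text{ touched})\le P(y\text{ touched})+16^t\,Q(x\text{ touched}).$$

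Now average over the seeding and $j$. The exchanged seeding is also uniform and independent of $j$. Thus each probability on the right becomes the probability that a player of independent uniform rank in $\{k+1,\dots,n\}$ is touched. This is at most $(kt+1)/(n-k)$.

It follows that Player 1 is declared within $t$ rounds with probability at most $(1+16^t)(kt+1)/(n-k)=o(1)$. A correct algorithm therefore uses $\Omega(t)$ rounds in expectation. ∎

## 4 A Lower Bound for $T_{TRANS}$

We need two inequalities about capacity.

**Lemma 4.** *Let $0\le\gamma<1$.*

*(a) If $-1<\beta\le1$, then $\frac12\big[(1+\gamma)^{1+\beta}+(1-\gamma)^{1+\beta}\big]\le1+\beta(1+\beta)C(\gamma)$.*

*(b) If $0\le\rho\le1$, then $C((1-\rho)\gamma)\ge(1-4\sqrt\rho)\,C(\gamma)$.*

*Proof.* (a) For $i\ge1$, the coefficient of $\gamma^{2i}$ on the left is
$$\binom{1+\beta}{2i}=\frac{\beta(1+\beta)}{2i(2i-1)}\prod_{l=1}^{2i-2}\Big(1-\frac\beta l\Big).$$
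The product is at most 1 when $\beta\ge0$ and at least 1 when $\beta<0$. In both cases the coefficient is at most the corresponding one on the right.

(b) Since $1-(1-\rho)^{2i}\le\sqrt{2i\rho}$, we have
$$C(\gamma)-C((1-\rho)\gamma)\le\gamma^2\sqrt\rho\sum_{i\ge1}\frac1{\sqrt{2i}\,(2i-1)}\le2\gamma^2\sqrt\rho .$$
Finally, $\gamma^2\le2C(\gamma)$. ∎

Our hard matrix divides the players into tiers. All players above a tier perform identically against it, so they can be told apart only by games among themselves. We show that such games are rare until the algorithm has spent enough time on the tier below.

**Theorem 5.** *There is an absolute constant $c$ with the following property. For every row and every $0<\eta\le1/10$, there is a strongly transitive matrix with that first row on which any algorithm, under a uniform seeding, declares Player 1 within*
$$t^*=(1-5\eta)S-c\,\eta^{-4}/a_2^2$$
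*rounds with probability at most $\eta$. Consequently $T_{TRANS}\ge(1-\Delta-\eta)\,t^*$.*

*Proof.* Let
$$\lambda=\lceil2/\eta^2\rceil,\qquad s_0=\lceil3/\eta\rceil,\qquad m_s=2^{\lambda s^2},$$
and let $h$ be the largest integer with $m_h\le n$. The terms of $S$ with $j\le m_{s_0+1}$ sum to at most $\ln(m_{s_0+1})/C_2=O(\eta^{-4}/a_2^2)$. If $h\le s_0$, then $t^*<0$ for a suitable $c$ and there is nothing to prove. Assume $h>s_0$.

*The matrix.* The tiers are the rank intervals
$$\{1\},\quad(1,m_{s_0}],\quad(m_{s_0},m_{s_0+1}],\quad\dots,\quad(m_{h-1},m_h],\quad(m_h,n].$$
For $i<j$, put $p_{ij}=1/2$ if $i$ and $j$ share a tier, and $p_{ij}=p_{1j}$ otherwise. This matrix has the required first row. To check strong transitivity, let $i<j<k$. If $i$ and $k$ share a tier, all three entries equal $1/2$. Otherwise $p_{ik}=p_{1k}\ge\max(p_{ij},p_{jk})$.

*The timetable.* For $s_0<s\le h$ put
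$$K_s=\frac{m_s}{m_{s-1}}=2^{\lambda(2s-1)},\qquad L_s=\Big\lfloor\frac{(1-3\eta)\ln K_s}{C_{m_s}}\Big\rfloor,\qquad t_h=0,\qquad t_{s-1}=t_s+L_s .$$
Since $\eta\ln K_s\ge C_{m_s}$ and $(2s-1)/(2s+1)\ge1-\eta$, we have
$$L_s\ge(1-5\eta)\,\frac{\ln(m_{s+1}/m_s)}{C_{m_s}}.$$
The last fraction bounds the sum of the terms of $S$ with $m_s<j\le m_{s+1}$. Hence $t_{s_0}\ge t^*$.

For $s_0\le s\le h$, let $A_s$ be the set of the best $m_s$ players, and let $r_s=1/(16s\,a_{m_s}^2)$. Call a player *$s$-exposed* if, within $t_s$ rounds, he is paired with members of $A_s$ more than $r_s$ times or is declared champion. Let
$$\delta_s=\max_{u\le m_s}\Pr[\text{Player }u\text{ is $s$-exposed}].$$
Then $\delta_h\le1/n$. We will prove that
$$\delta_{s-1}\le2\delta_s+4^{-s}\qquad(s_0<s\le h).\tag{2}$$
Multiplying (2) by $2^{s-1}$ and summing gives $2^{s_0}\delta_{s_0}\le2^h/n+1/2\le1$. So $\delta_{s_0}\le2^{-s_0}\le\eta$, which proves the theorem.

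*Setting up (2).* Fix $s$, and abbreviate
$$m=m_s,\quad k=m_{s-1},\quad K=K_s,\quad L=L_s,\quad a=a_m,\quad A=A_s,\quad d=\frac1{16s^2a^2}.$$
Fix a rank $u\le k$. Choose $j$ uniformly from $(k,m]$, independently of the seeding. Let $x$ be Player $u$, let $y$ be Player $j$, and put $B=A_{s-1}\setminus\{x\}$.

Call a player *noticed* if he is paired with members of $B$ in more than $d$ of the rounds $t_s+1,\dots,t_{s-1}$, or is declared champion within $t_{s-1}$ rounds. Since $r_s+d\le r_{s-1}$, if $x$ is $(s-1)$-exposed then he is $s$-exposed or noticed.

Each member of $B$ plays at most once per round, so at most $kL/d+1$ players are noticed in any run. Also $L\le\ln K/(2a^2)$. Whatever the game probabilities are, a player of independent uniform rank in $(k,m]$ is therefore noticed with probability at most
$$\nu=\frac{kL/d+1}{m-k}\le\frac{18s^2\ln K}{K}.\tag{3}$$

*The change of measure.* Given the seeding and $j$, let $P$ be the law of the run. Let $Q$ be its law after two changes: $x$ and $y$ exchange ranks, and every game between rank $u$ and another rank at most $m$ becomes a fair coin toss. Thus under $Q$, player $y$ has rank $u$ and is evenly matched with all of $A$.

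Games against players outside $A$ are unchanged. A game between $y$ and a member of $A\setminus(B\cup\{x\})$ is fair under both laws. Only two kinds of games can differ.

- Games between $x$ and a member of $A\setminus B$. Here $x$ wins with probability in $[1/2,1/2+a]$ under $P$, and with probability $1/2$ under $Q$.
- Games between $x$ or $y$ and a member of $B$. Here the probabilities under both laws lie in $[1/2-a,1/2+a]$.

Stop the run as soon as a pairing or a declaration makes $x$ or $y$ either $s$-exposed or noticed. If it is a pairing, stop before that round is played. In any case, stop after round $t_{s-1}$ and any declaration that follows it. Let $\Lambda$ be the likelihood ratio of $P$ to $Q$ for the stopped run.

Call a game of the first kind *regular* if it is played after round $t_s$. There are at most $L$ regular games. By Lemma 4(a), the likelihood ratio $\xi$ of each satisfies $\mathbb E_P\,\xi^\eta\le e^{\eta(1+\eta)C_m}$, conditionally on the past.

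The stopped run contains at most $2r_s+2d\le1/(4sa^2)$ other games of the two kinds. If it contains any, then $r_s\ge1$ and so $a\le1/4$. For such a game, with win probabilities $p$ under $P$ and $q$ under $Q$,
$$\mathbb E_P\,\xi^\eta\le(\mathbb E_P\,\xi)^\eta\le1+\frac{(p-q)^2}{q(1-q)}\le e^{22a^2}.$$

The running product of the factors $\xi^\eta$, each divided by its bound, is a supermartingale under $P$. Therefore
$$\mathbb E_P\Lambda^\eta\le e^{22/(4s)}\,e^{\eta(1+\eta)C_mL}\le2K^{\eta(1-2\eta)}.$$
By Markov's inequality, $P(\Lambda>K^{1-\eta})\le2K^{-\eta^2}$. Let $E$ be the event that $x$ is noticed in the stopped run. Then
$$P(E)\le2K^{-\eta^2}+K^{1-\eta}\,Q(E).\tag{4}$$

*Averaging.* The exchanged seeding is uniform and independent of $j$. The modified matrix does not depend on $j$, and $B$ is still the set of players with ranks in $\{1,\dots,k\}\setminus\{u\}$. Under $Q$, player $x$ has rank $j$. So by (3), the average of $Q(E)$ is at most $\nu$. Likewise, $y$ is noticed under $P$ with average probability at most $\nu$.

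If $x$ is $(s-1)$-exposed, then one of $x,y$ is $s$-exposed, or $y$ is noticed, or $E$ occurs. With (3) and (4) this gives
$$\delta_{s-1}\le2\delta_s+2K^{-\eta^2}+36s^2K^{-\eta}\ln K .$$
We have $\ln K\le(2/\eta)K^{\eta/2}\le sK^{\eta/2}$ and $K^{-\eta/2}\le K^{-\eta^2}\le4\cdot16^{-s}$. The last two terms therefore total at most $152s^3\,16^{-s}$. This is at most $4^{-s}$ because $s\ge30$, and (2) follows. ∎

## 5 An Upper Bound on $T_{ADV}$

The algorithm reduces the field in stages and then holds a final. We describe the two components first.

### 5.1 A Swiss System with Stakes

Each player carries a weight, and bets against an opponent of similar weight. Equal stakes prevent the adversary from creating weight. Any weight that cannot be staked earns interest, at the rate at which Player 1 would expect it to grow if it were staked. Pairing by weight keeps the total interest small.

The parameters are $0<\gamma<1$, an even integer $g$, a threshold $K>1$ and a number of rounds $t$. Write $C=C(\gamma)$.

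```
Program Stakes(V, γ, g, K, t)
  Every player of V is active and has weight 1.
  Repeat t times:
    Sort the active players by decreasing weight.
    Cut the list into groups of g, and a remainder of fewer than g.
    A player's stake v is the least weight in his group,
      or 0 if he is in the remainder.
    Pair each group uniformly at random; each pair plays one game.
    Replace each active weight w by
        (1+γ)v + e^C (w−v)   after a win,
        (1−γ)v + e^C (w−v)   after a loss,
        e^C w                in the remainder.
    Players of weight at least K qualify and become inactive.
  Return the players who qualified.
```

**Lemma 6.** *(a) Whatever the outcomes, at most $|V|/K+2Cgt$ players qualify.*

*(b) Suppose that $x\in V$ wins with conditional probability at least $(1+\gamma)/2$ whenever he is paired at random within a group. Then for $0<\beta<1$, he fails to qualify with probability at most $K^\beta e^{-\beta(1-\beta)Ct}$.*

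*Proof.* (a) The bets within a pair preserve its total weight. In a given round, let $u_i$ be the largest weight and $v_i$ the stake in the $i$th group, counting the remainder as the last group. Then $u_{i+1}\le v_i$, so the unstaked weight is at most $g\sum_i(u_i-v_i)\le gu_1<gK$.

Since $e^C-1\le2C$, the total weight grows by at most $2CgK$ per round. At the end it is at most $|V|+2CgKt$, and each qualified player holds at least $K$ of it.

(b) In a round in which $x$ is active, his weight is multiplied by $\theta Z+(1-\theta)e^C$. Here $\theta=v/w$ is fixed before the pairing, and $Z=1\pm\gamma$ records his result. If $\theta>0$, Lemma 4(a) with exponent $-\beta$ gives $\mathbb E Z^{-\beta}\le1-\beta(1-\beta)C$. By convexity,
$$\mathbb E\big[(\theta Z+(1-\theta)e^C)^{-\beta}\big]\le\theta\big(1-\beta(1-\beta)C\big)+(1-\theta)e^{-\beta C}\le e^{-\beta(1-\beta)C}.$$
Let $Y$ equal $w^{-\beta}$ while $x$ is active, and 0 afterwards. After $t$ rounds, $\mathbb EY\le e^{-\beta(1-\beta)Ct}$. If $x$ has not qualified, then $Y>K^{-\beta}$. Markov's inequality completes the proof. ∎

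### 5.2 The Final

For a field of $m\ge2$ players and an error bound $\delta$, let $\kappa$ be the least odd integer that is at least $60/D$, and put $L=\lceil\lg m+4\ln(1/\delta)/(\kappa D)\rceil$. A *match* is decided by the majority of $\kappa$ games.

```
Program Ladder(V, δ)
  Place the players on the nodes of a binary tree with m nodes
    and depth at most lg m.
  Properly color its edges with three colors.
  Repeat for 7L cycles:
    For each color in turn:
      Play a match on every edge of that color;
        the winner takes the upper node and the loser the lower.
    Award a point to the player at the root.
  Declare a player with the most points.
```

**Lemma 7.** *Ladder uses $O(\lg m/a_2^2+\ln(1/\delta)/D)$ rounds. If $V$ contains Player 1, it declares him with probability at least $1-\delta$ in the adversary model.*

*Proof.* The number of rounds is $21L\kappa$, and $\kappa=O(1/a_2^2)$. This gives the first claim.

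By the Chernoff bound, Player 1 loses any given match with conditional probability at most $(1-4a_2^2)^{\kappa/2}=e^{-\kappa D/2}$. He plays at most $21L$ matches, so he loses $L$ or more with probability at most
$$2^{21L}e^{-L\kappa D/2}\le e^{-L\kappa D/4}\le\delta .$$

Suppose he loses fewer than $L$. Each loss increases his depth by at most one. A cycle without a loss either ends with him at the root or decreases his depth. So at most $\lg m+L$ cycles without a loss end with him away from the root, and fewer than $L$ cycles contain a loss. He therefore collects more than $4L$ of the $7L$ points. ∎

### 5.3 The Algorithm

Fix $0<\eta\le1/10$. In this subsection let
$$\lambda=\lceil\eta^{-2}\lg(2/\Delta)\rceil,\qquad s_0=\lceil3/\eta\rceil,\qquad m_s=2^{\lambda s^2},$$
and let $h$ be the least integer with $m_h\ge n$. Here and in Section 6, a descending loop is empty if its first index is below its last. If a field shrinks to at most one player, we stop and declare that player, or an arbitrary one if the field is empty.

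```
Program Best-Player-With-Stakes(Δ, η)
  V = all players.
  For s = h down to s_0 + 1:
    k = m_{s−2},   g = 2⌈8/η²⌉k,   K = 2^{2λs},
    γ = 2(1 − η²/16) a_k,
    t = ⌈ (1+η) ln K / ((1−η) C(γ)) ⌉.
    V = Stakes(V, γ, g, K, t).
  Run Ladder(V, Δ/2).
```

**Theorem 8.** *In the adversary model, this program errs with probability at most $\Delta$ and never uses more than $(1+7\eta)S+O(\eta^{-4}R)$ rounds.*

*Proof.* We check three facts about stage $s$.

- *It reduces a field of at most $m_s$ players to at most $m_{s-1}$.* We have $m_s/K\le m_{s-1}/2$. Also $C(\gamma)t\le3\lambda s$ and $g\le18\lambda m_{s-2}$, so $2C(\gamma)gt\le108\lambda^2s\,m_{s-2}$. This is at most $m_{s-1}/2$, because $m_{s-1}/m_{s-2}\ge2^{\lambda s}$ and $\lambda s\ge300$. Now apply Lemma 6(a).

- *It loses Player 1 with probability at most $(\Delta/2)^{2s}$.* His random opponent has rank below $k$ with probability at most $(k-2)/(g-1)\le\eta^2/16$. His advantage is at least $a_k$ against all other opponents, and is never negative. So he wins with probability at least $(1+\gamma)/2$. Lemma 6(b) with $\beta=\eta$ bounds the failure probability by $K^{-\eta^2}\le(\Delta/2)^{2s}$.

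- *Its length is at most $1+7\eta$ times the sum of the terms of $S$ with $m_{s-3}<j\le m_{s-2}$.* Lemma 4(b) gives $C(\gamma)\ge(1-\eta)C_k$. Since $\eta\ln K\ge C_k$,
$$t\le\frac{1+2\eta}{(1-\eta)^2}\cdot\frac{\ln K}{C_k}.$$
The terms in question sum to at least $\lambda(2s-5)\ln2/C_k\ge(1-\eta)\ln K/C_k$. Finally, $(1+2\eta)/(1-\eta)^3\le1+7\eta$ for $\eta\le1/10$.

The stages thus take at most $(1+7\eta)S$ rounds in all, and lose Player 1 with probability at most $\Delta/2$. The final has at most $m_{s_0}$ players, and $\lg m_{s_0}=O(\eta^{-4}\ln(1/\Delta))$. Lemma 7 completes the proof. ∎

*Proof of Theorem 2.* With probability $(1-\eta)\Delta$, declare an arbitrary player at once. Otherwise run the program with error bound $\eta\Delta$. Since $\ln(1/(\eta\Delta))\le\eta^{-1}\ln(1/\Delta)$, this shows that
$$T_{ADV}\le(1-\Delta)S+O(\eta S+\eta^{-5}R).$$
Theorem 5 gives $T_{TRANS}\ge(1-\Delta)S-O(\eta S+\eta^{-4}R)$. Take $\eta=\min\big(1/10,(R/S)^{1/6}\big)$. ∎

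*Proof of Theorem 1 for $T_{ADV}$ and $T_{TRANS}$.* If $a_2\le1/4$, then $R=O(\ln(1/\Delta)/D)$, and Theorem 8 with $\eta=1/10$ gives the upper bound. If $a_2>1/4$, run Ladder on the whole field, and use $S\ge\lg n$.

For the lower bound, Theorem 5 with $\eta=1/10$ gives $S=O(T_{TRANS}+1/a_2^2)$. Theorem 3 shows that both $1/a_2^2=O(M)$ and $\ln(1/\Delta)/D$ are $O(T_{TRANS})$. ∎

## 6 A Better Upper Bound on $T_{DISC}$

In this section the matrix is discriminating. We use two consequences of the definition. The first follows from $p_{z1}/p_{zj}\le p_{11}/p_{1j}$, and the second from $p_{ii}/p_{ij}\le p_{1i}/p_{1j}$:
$$p_{zj}\ge(1+2a_j)\,p_{z1}\qquad\text{for all }z\text{ and }j,\tag{5}$$
$$p_{ij}-\frac12\ge\frac{a_j-a_i}{1+2a_i}\ge\frac{a_j-a_i}2\qquad\text{for }i<j.\tag{6}$$

By (5), counting losses against common opponents separates Player 1 from all his rivals at once, provided those opponents beat him reasonably often. Our task is to find enough such opponents in $O(\lg n)$ rounds.

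### 6.1 Cutting the Field

For an integer $\ell\ge2^{16}$ and $0<b<1/2$, let $\mathrm{Cut}(V,\ell,b)$ denote Stakes with
$$\gamma=b,\qquad g=8\ell,\qquad K=2\ell^2,\qquad t=\lceil16\ln\ell/C(b)\rceil .$$

**Lemma 9.** *If $|V|\le\ell^4$, then $\mathrm{Cut}(V,\ell,b)$ takes $O(\ln\ell/b^2)$ rounds and returns at most $\ell^2$ players. Suppose that a given player of $V$ has advantage at least $b$ over all but $\ell$ opponents, and at least $-2b$ over the rest. Then he is returned with probability at least $1-\ell^{-2}$.*

*Proof.* By Lemma 6(a), at most $\ell^2/2+272\,\ell\ln\ell\le\ell^2$ players qualify. The given player meets an exceptional opponent with probability at most $1/6$, so his average advantage is at least $b/2$. Lemma 6(b) with $\beta=1/2$ bounds his failure probability by $\sqrt2\,\ell\cdot\ell^{-4}\le\ell^{-2}$. ∎

### 6.2 Finding a Panel of Opponents

Put
$$\tau(j)=\frac18\Big(\frac{\ln j}{\ln n}\Big)^{1/4},$$
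and let $k$ be the largest $j\le n$ with $a_j\le\tau(j)$. It exists because $a_1=\tau(1)=0$. Call Players $1,\dots,k$ *contenders*, and call Player $j$ *close* if $a_j\le1/4$. Since $a_k\le1/8$, every contender is close. By (6), a contender has advantage at least $1/16$ over any player who is not close.

Let $\nu=1/1000$. Fix an odd constant match length for which an advantage of $1/16$ wins a match with probability at least $1-\nu$. Let $k_0$ be a sufficiently large absolute constant, and put $k_1=(k_0/\Delta)^8$ and $\ell_s=2^{2^s}$. Define:

- $u$, the least integer with $\ell_u\ge\max(k,k_1)^{16}$;
- $h$, the least nonnegative integer with $\ell_{h+2}\ge n$;
- $N=\Big\lceil\max_{j\ge2}\dfrac{\ln(10j^2/\Delta)}{2\mu^2a_j^2}\Big\rceil$, where $\mu=\nu/8$.

A *dummy* is a fictitious player who loses to every real one. Dummies are not close, and games involving them need not be played.

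```
Program Best-Player-Against-Panel(Δ)
  Phase 1.  V = all players.
    For s = h down to u:  V = Cut(V, ℓ_s, τ(ℓ_s)/4).
    If k ≤ k_1, run Ladder(V, Δ/2) and stop.
  Phase 2.  F = V.
    For s = min(h, u−1) down to u−8:  F = Cut(F, ℓ_s, a_{ℓ_s}).
  Phase 3.  G = V, padded with dummies to size ℓ_{u+1}.
    While |G| > ℓ_{u−7}:
      Pair G at random, play matches, and keep the winners.
  Phase 4.  Repeat N times:
      Choose a uniformly random injection φ from F to G.
      Each x in F plays φ(x), and is charged if he loses that game.
      If φ(x) = x, he is charged with probability 1/2.
    Declare a member of F with the fewest charges.
```

**Theorem 10.** *In the discriminating model, this program errs with probability at most $\Delta$ and uses $O(M+R)$ rounds.*

*Proof.* Note that $\ln n=O(M)$. Every $\ell_s$ used in a call to Cut lies between $2^{16}$ and $n$, if $k_0$ is large enough. The call with index $s$ takes a field of size at most $\ell_{s+2}$ to one of size at most $\ell_{s+1}$.

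*Phase 1 keeps every contender.* Let $\ell=\ell_s$ with $u\le s\le h$, and put $b=\tau(\ell)/4$. Since $\ell\ge k^{16}$ and $\ell>k$, the choice of $k$ gives
$$a_\ell>\tau(\ell)\ge2\tau(k)\ge2a_k .$$
By (6), a contender has advantage at least $b$ over every player of rank at least $\ell$. By strong transitivity, his advantage over anyone is at least $-a_k\ge-2b$. Lemma 9 shows that all contenders survive, except with probability $k\sum_{s\ge u}\ell_s^{-2}\le1/k_1$.

The number of rounds is
$$O\Big(\sum_{s\le h}\frac{\ln\ell_s}{\tau(\ell_s)^2}\Big)=O\Big(\sum_{s\le h}\sqrt{\ln\ell_s\,\ln n}\Big)=O(\ln n),$$
because $\ln\ell_s$ grows geometrically. Afterwards $|V|\le\ell_{u+1}<\max(k,k_1)^{64}$.

If $k\le k_1$, Ladder takes $O(R)$ rounds and we are done. Assume from now on that $k>k_1$ and that $V$ contains all contenders. Then $k^{16}\le\ell_u<k^{32}$, and so
$$k^{1/8}\le\ell_{u-7}<k^{1/4}.$$

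*Phase 2 keeps Player 1.* There are at most eight calls, each taking $O(\ln\ell_s/a_{\ell_s}^2)=O(M)$ rounds. By Lemma 9 they lose Player 1 with probability at most $2\ell_{u-8}^{-2}\le2k^{-1/8}\le2\Delta/k_0$. Afterwards $|F|\le\ell_{u-7}$, so the injections of Phase 4 exist.

*Phase 3 leaves a constant fraction of close players.* There are at most $64\lg k$ halvings, so the phase takes $O(\ln n)$ rounds. Consider a halving that starts with $m\ge k^{1/8}$ players, of whom $X$ are contenders and $Y$ are close. We claim two facts, each conditionally on the past.

1. The fraction of close players falls by more than $k^{-1/32}$ with probability at most $\exp(-k^{1/16})$.

   Condition on the pairing. A pair of close players produces one close winner. A mixed pair produces one with probability at least $1/2$, independently of the other pairs. So the expected number of close winners is at least $Y/2$. Apply Hoeffding's inequality to the at most $m/2$ mixed pairs.

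2. If $Y\le\nu m$ and $X\ge\sqrt k$, then more than $4\nu X$ contenders are eliminated with probability at most $\exp(-2\nu^2\sqrt k)$.

   Reveal the pairs that contain contenders one at a time, by choosing an unpaired contender and drawing his partner. The partner is close with probability at most $\nu m/(m-2X)\le2\nu$. If the partner is not close, the contender loses with probability at most $\nu$. Each of the at most $X$ steps thus eliminates at most one contender, and does so with conditional probability at most $3\nu$. The total is dominated by a $\mathrm{Binomial}(X,3\nu)$ variable, and Hoeffding's inequality applies.

For large $k_0$, the probability that either exception ever occurs is at most $1/k$. Assume that neither does.

Suppose the close fraction were at most $\nu$ at the start of every halving. By induction, at least $k(1-4\nu)^{64\lg k}\ge\sqrt k$ contenders would survive. This is impossible, since the final panel has fewer than $k^{1/4}$ members. So the close fraction exceeds $\nu$ at some point. It then falls by at most $64k^{-1/32}\lg k\le\nu/2$. At the end, at least a $\nu/2$ fraction of $G$ is close.

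*Phase 4 selects Player 1.* The games of one repetition form a multigraph of maximum degree two, so they fit into three rounds. The phase takes $3N=O(M+R)$ rounds.

Condition on $F$ and $G$. In one repetition, Player $j\in F$ is charged with probability $\mu_j$, the average of $p_{zj}$ over $z\in G$. Dummies contribute zero to this average. Each close member of $G$ contributes at least $1/4$ when $j=1$, so $\mu_1\ge\nu/8=\mu$. By (5), $\mu_j-\mu_1\ge2\mu a_j$.

The differences between the charges of Players $j$ and 1 in successive repetitions are independent and lie in $[-1,1]$. By Hoeffding's inequality, Player $j$ finishes with no more charges than Player 1 with probability at most
$$e^{-2N\mu^2a_j^2}\le\frac{\Delta}{10j^2}.$$

Adding the failure probabilities of the four phases gives at most $1/k_1+2\Delta/k_0+1/k+\Delta/10\le\Delta$. ∎

*Proof of Theorem 1 for $T_{DISC}$.* Theorem 3 is the lower bound. Theorem 10 is the upper bound when $a_2\le1/4$. When $a_2>1/4$, run Ladder on the whole field and use $\ln n=O(M)$. ∎

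## 7 Future Work

Theorem 2 identifies the leading constant only when $R=o(S)$. It leaves open the constant when the cost of high confidence is comparable to $S$ or larger. We have also not determined the leading constant in the discriminating model.

Our algorithms keep most of the surviving field busy in every round. It would be interesting to know whether the optimal number of rounds and the optimal number of games can be attained together.

Finally, every parameter of our algorithms is computed from the row $(p_{1j})$. Under strong transitivity, one may ask how closely the bound $S$ can be approached when this row is unknown.
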